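# Sensors of Capacity Two Can Be Scheduled Within Six Time-Slots of the Optimal Lifetime

Claude

*Autonomous unpublished manuscript*

## Abstract

In the capacitated Set $(k,\alpha)$-Cover problem, each sensor may be active in $\alpha$ of $k$ time-slots, and an active sensor of capacity $c$ monitors any $c$ of the regions adjacent to it. The problem is known to be polynomial for unit capacity and NP-hard for capacity three, and it has a $(1-\frac1e)$-approximation for all capacities. We ask what happens at capacity two.

We show that the problem is still NP-hard, but that it can be solved up to a constant number of slots. When every sensor has capacity two, we find for any $\alpha$ a schedule that monitors all regions at all times and is at most six slots shorter than the longest one. For given $k$ and $\alpha$, we come within three slots of the best coverage of the least covered region. For average coverage we obtain the ratio $\max\{\frac56,\frac{k-1}{k+1}\}$. Except for the ratio $\frac56$, these polynomial time algorithms use the recent algorithmic form of the Goldberg–Seymour theorem.

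We also show that, for $\alpha=1$ and every $k\ge2$, a ratio better than $1-\frac{\delta}{k}$ is NP-hard, where $\delta>0$ is an absolute constant. With capacity three, a constant factor loss is unavoidable for every even $k$, unless P = NP.

## 1 Introduction

A sensor network lasts longer when its sensors take turns. Deshpande, Khuller, Malekian and Toossi [7] studied how to schedule these turns when a sensor, such as a steerable camera, can watch only a few of the regions in its range at once.

In their model we are given a bipartite graph $H=(S\cup R,E)$ of sensors and regions. Let $N(s)$ be the set of regions adjacent to sensor $s$. An *aim* of a sensor $s$ of capacity $c$ is a subset of $N(s)$ of size at most $c$, possibly empty. For $\alpha\le k$, a *$(k,\alpha)$-schedule* activates each sensor in at most $\alpha$ of $k$ slots and gives it an aim in each of them. The sensor *serves* the regions in its aim, and these are *covered* in that slot. We may assume that the aims within one slot are disjoint. Let $\mathrm{cov}(v)$ be the number of slots in which region $v$ is covered.

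For given $k$ and $\alpha$, three objectives are proposed in [7]. Up to scaling, they are the following.

- **avg-coverage:** the *total coverage* $\sum_v \mathrm{cov}(v)$.
- **min-coverage(time):** the least number of regions covered in a slot.
- **min-coverage(region):** the least value of $\mathrm{cov}(v)$.

We may also insist on a *full* schedule, in which every region is covered in every slot, and maximize the *lifetime* $k/\alpha$. In this case we assume that $R$ is nonempty and can be covered in a single slot, which a flow computation decides. Let $L^*$ be the largest lifetime of a full schedule over all $k$ and $\alpha$. It is attained, because it is the optimum of a linear program with integer data: give each way of covering $R$ a duration, so that no sensor is active for more than one unit of time.

For avg-coverage, [7] gives an exact algorithm for capacity one and proves NP-hardness for capacity three. Capacity two is not treated separately, so the guarantee for it is the general one of $1-\frac1e$. Our question is which of its two neighbors capacity two resembles. The answer is that it is hard to solve exactly, as capacity three is, but the hardness costs only a constant number of slots.

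**Outline of Contributions:**

In Sections 3 and 4 every sensor has capacity two. Running times are polynomial in the size of $H$ and the number of slots.

In Section 3 we show that a sensor with $\alpha$ activations is exactly as useful as $\alpha$ sensors with one activation each, even though the latter may share a slot. With Shannon's edge coloring theorem, this gives a $\frac56$-approximation for avg-coverage. The ratio is the best possible against the flow bound used in [7].

In Section 4 we strengthen the flow bound with odd set constraints. We round the resulting linear program and apply the Goldberg–Seymour theorem. This gives the ratio $\frac{k-1}{k+1}$ for avg-coverage, and the same ratio for min-coverage(time) up to two regions. It gives an additive error of three slots for min-coverage(region).

Our main result (Theorem 4) is that for every $\alpha$ we can find a full schedule with at least $\lfloor\alpha L^*\rfloor-6$ slots. In particular, disjoint sets of sensors ($\alpha=1$) already achieve a lifetime greater than $L^*-7$.

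In Section 5 we prove hardness results for $\alpha=1$. They show that, unless P = NP, the best ratio for avg-coverage at capacity two is $1-\Theta(\frac1k)$. At capacity three, neither avg-coverage nor lifetime has a ratio that tends to 1.

## 2 Prior Work

Without capacities, Abrams, Goel and Plotkin [1] gave a $(1-\frac1e)$-approximation for Set $k$-Cover. The lifetime problem for $\alpha=1$ is then essentially the domatic number problem, whose approximability is logarithmic [9]. We know of no work after [7] on general instances of capacity two.

One special case has been studied in graph theory. If each sensor is adjacent to exactly two regions, there is nothing to aim, and the sensors are the edges of a multigraph. The lifetime for $\alpha=1$ is then the *cover index* of Gupta [12]. Cao, Chen, Ding, Jing and Zang [2] showed that it is at least $\lfloor L^*\rfloor-2$; see also [6]. This is the result closest to ours, and its constant is better in that special case. The last step of our lifetime algorithm, which repairs gaps by orienting a few discarded color classes, is taken from their proof. What is new here is the choice of aims, and the requirement that differently aimed activations of one sensor lie in different slots.

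The same special case shows NP-hardness for $k\ge3$, by the hardness of edge coloring regular graphs [15, 17]. Our reduction also covers $k=2$ and gives a gap of the optimal order.

We use two theorems on edge coloring. Let $G$ be a loopless multigraph with maximum degree $\Delta$. Shannon [18] showed that $\lfloor 3\Delta/2\rfloor$ colors suffice, and such a coloring can be found in polynomial time. The second theorem was conjectured by Goldberg and Seymour. It was proved by Chen, Jing and Zang [5], and the algorithm is from the preprint of Chen, Hao, Yu and Zang [4].

**Theorem A ([4, 5]).** *Let $K\ge\Delta+1$ be an integer. If every vertex set $A$ of odd size spans at most $K(|A|-1)/2$ edges of $G$, then $G$ has a proper edge coloring with $K$ colors, and one can be found in polynomial time.*

Keeping the largest color classes is a standard device [10], as is recoloring two classes at a time [20]. Our rounding is an iterative relaxation [16]. We relax by modifying the linear program instead of dropping constraints, so that uncrossing remains available. The ghost values of Hershkowitz, Klein and Zenklusen [14] serve the same purpose in network design.

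## 3 Edge coloring approach

As in [7], we replace each sensor by $\alpha$ *copies*. An *aiming* gives each copy an aim so that every region lies in at most $k$ aims. Its *size* is the sum of the sizes of its aims. An aiming of maximum size can be found by network flow. We call that size the *flow bound*, and it is an upper bound on the total coverage.

**Theorem 1.** *For capacity two and any $\alpha\le k$, we can find in polynomial time a $(k,\alpha)$-schedule whose total coverage is at least $\frac56$ of the flow bound.*

**Definitions:** The *graph* of an aiming is the multigraph on $R$ whose edges are the aims of size two. A *copy schedule* puts every copy in one of $k$ slots and gives it an aim, so that the aims within a slot are disjoint. Unlike a $(k,\alpha)$-schedule, it may use several copies of a sensor in the same slot.

We first show that this extra freedom gains nothing (Lemma 1). We then obtain copy schedules from edge colorings (Lemma 2).

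**Lemma 1.** *If $\alpha\le k$, a copy schedule can be converted in polynomial time into a $(k,\alpha)$-schedule with the same value of $\mathrm{cov}(v)$ for every region $v$. In addition, the numbers of regions covered in any two of its slots differ by at most 2.*

*Proof.* We describe an operation that rearranges two slots $i$ and $j$. Their aims of size two form a union of two matchings, which is bipartite. So we can split $R$ into sets $U$ and $V$ such that each aim in these slots has at most one region in $U$ and at most one in $V$.

For each sensor, group its copies in these two slots into *couples*, leaving at most one copy over. Build a multigraph $T$ on $R$ and some new vertices as follows.

- For each couple, create two vertices $h_U$ and $h_V$. For each of its two copies and each region $r$ in that copy's aim, join $r$ to $h_U$ if $r\in U$ and to $h_V$ if $r\in V$.
- For a leftover copy with aim $\{u,v\}$, add the edge $uv$. If the aim is $\{u\}$, join $u$ to a new vertex. If the aim is empty, add nothing.

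Each new vertex has all its neighbors on one side, so $T$ is bipartite. New vertices have degree at most 2. The degree of a region is the number of slots among $i,j$ in which it is covered. Hence the components of $T$ are paths and even cycles, and we color their edges alternately with $i$ and $j$.

A leftover copy keeps its aim and moves to the slot given by the color of its edge, if it has one. A couple sends one copy to each slot. The copy in slot $i$ serves the regions joined to $h_U$ or $h_V$ by an edge of color $i$, and likewise for $j$. There are at most two such regions, all adjacent to the sensor, so this is a valid aim. The coloring is proper, so the aims in a slot are disjoint and every $\mathrm{cov}(v)$ is unchanged. The copies of every sensor are now divided between $i$ and $j$ as evenly as possible.

Consider the number of regions covered in $i$ minus the number covered in $j$. Only regions of degree 1 contribute, so each component of $T$ contributes a number in $[-2,2]$. Exchanging the two colors in a component changes the sign of this number. We choose the signs one component at a time so that the running sum stays in $[-2,2]$. This completes the operation.

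Let $m_{s,i}$ be the number of copies of $s$ in slot $i$. If some $m_{s,i}\ge2$, then $m_{s,j}=0$ for some $j$, because $\alpha\le k$. Applying the operation to $i$ and $j$ strictly decreases $\sum_{s,i}m_{s,i}^2$, which is at most $\alpha^2|S|$. So after polynomially many operations every $m_{s,i}\le1$.

Next, while the numbers of regions covered in two slots differ by 3 or more, apply the operation to those slots. This keeps every $m_{s,i}\le1$, and it strictly decreases the sum of the squares of these numbers, which is at most $k|R|^2$. □

**Lemma 2.** *Suppose we are given an aiming of size $W$, and a proper edge coloring of its graph $G$ with $K\ge k$ colors. Then we can construct a copy schedule with total coverage at least $W-(1-\frac kK)|E(G)|$. If $K=k$, then $\mathrm{cov}(v)$ is the number of aims containing $v$.*

*Proof.* Use the $k$ largest color classes as the slots. At most $(1-\frac kK)|E(G)|$ edges remain, and we shrink each of these aims to one of its two regions. Now insert the copies with aims of size one, one at a time, each in a slot where its region is not yet covered. Such a slot exists because the region lies in at most $k$ aims. Copies with empty aims go anywhere. □

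*Proof of Theorem 1.* Take an aiming of maximum size $W$. Its graph has maximum degree at most $k$ and at most $W/2$ edges. Color it with $K=\lfloor3k/2\rfloor$ colors. Lemma 2 loses at most $\frac13\cdot\frac W2$, and Lemma 1 loses nothing. □

The constant cannot be improved. Let $k$ be even and $\alpha=1$. Take three regions, and $k/2$ sensors for each pair of them. The flow bound is $3k$. A slot with $t$ sensors covers at most $t+1$ regions, so the total coverage is at most $5k/2$.

## 4 Linear programming approach

In the last example, the flow bound overlooks that an odd set of regions cannot be split into pairs. We therefore add the odd set constraints of Edmonds [8].

There is a variable $z_{x,e}\ge0$ for each copy $x$ and each aim $e$ of $x$, including the empty aim. For $v\in R$ and $A\subseteq R$, define

$$\deg_v(z)=\sum_{x}\ \sum_{e\ni v}z_{x,e},\qquad \mathrm{in}_A(z)=\sum_x\ \sum_{e\subseteq A,\ |e|=2}z_{x,e}.$$

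The polytope $P_k$ is given by

$$\sum_e z_{x,e}=1\quad\text{for every copy }x,$$

$$\deg_v(z)\le k\quad\text{for every }v\in R,$$

$$\mathrm{in}_A(z)\le k\,\frac{|A|-1}{2}\quad\text{for every }A\subseteq R\text{ of odd size at least 3}.$$

The last family can be separated in polynomial time [18]. So we can find an optimal vertex of $P_k$ in polynomial time, also after adding linear equations [11].

**Lemma 3.** *Given a $(k',\alpha')$-schedule with $k'/\alpha'\ge k/\alpha$, there is a point $z\in P_k$ with $\deg_v(z)=\frac{k}{k'}\mathrm{cov}(v)$ for all $v$.*

*Proof.* For nonempty $e$, let $n_{s,e}$ be the number of slots in which sensor $s$ has aim $e$. For each copy $x$ of $s$, put $z_{x,e}=\frac{k}{k'\alpha}n_{s,e}$. These values sum to at most $\frac{k\alpha'}{k'\alpha}\le1$, and the remainder goes to the empty aim. The degrees are as stated. Each slot has at most $(|A|-1)/2$ aims of size two inside an odd set $A$, which gives the odd set constraints. □

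**Definitions:** Let $z\in P_k$. A variable is *fractional* if its value is strictly between 0 and 1. Let $F$ be the set of copies that have a fractional variable. Let $X$ be the union of the aims of the fractional variables. A region or an odd set is *tight* if its constraint holds with equality.

**Lemma 4.**

*(a) If $z$ is a vertex of $P_k$ and $W=\sum_v\deg_v(z)$, then $|F|\le \frac{3W}{2k}$.*

*(b) Let $Q$ be obtained from $P_k$ by fixing every $\deg_v$ and setting some variables to zero. If $z$ is a non-integral vertex of $Q$, then $X\neq\emptyset$ and $|F|\le2|X|-1$.*

*Proof.* By uncrossing (Lemma 6 in Appendix A), there is a laminar family $\mathcal L$ of tight sets with the following property. On the support of $z$, the function $\mathrm{in}_A$ of every tight set $A$ is a linear combination of the functions $\mathrm{in}_B$ for $B\in\mathcal L$ and $\deg_v$ for tight $v$.

Consider these functions, and in case (b) also all the other $\deg_v$. Let $\rho$ be the rank of their restrictions to the fractional variables. We claim that $|F|\le\rho$.

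Each $x\in F$ has at least two fractional variables. Choose two, add a number $t_x$ to the first, and subtract $t_x$ from the second. If $|F|>\rho$, some nonzero vector $t$ leaves all our functions unchanged. It then preserves every constraint that holds with equality. So we can move a little in both directions $\pm t$, and $z$ is not a vertex. This proves the claim.

(a) There are at most $W/k$ tight regions. A maximal member $A$ of $\mathcal L$ contains at most $(|A|-1)/2$ members of $\mathcal L$, itself included. This follows by induction, since shrinking a minimal member to a point lowers $|A|$ by at least 2 and leaves the other members odd and of size at least 3. As $A$ is tight, $(|A|-1)/2=\mathrm{in}_A(z)/k$. The maximal members are disjoint, so their values $\mathrm{in}_A(z)$ sum to at most $W/2$. Hence $\rho\le \frac Wk+\frac{W}{2k}$.

(b) A copy in $F$ has a fractional variable with a nonempty aim, so $X\ne\emptyset$. The restriction of $\deg_v$ is zero unless $v\in X$. The restriction of $\mathrm{in}_B$ depends only on $B\cap X$, and is zero unless $|B\cap X|\ge2$. A laminar family on $X$ has at most $|X|-1$ distinct members of size at least 2. Hence $\rho\le2|X|-1$. □

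### 4.1 Average coverage

**Theorem 2.** *For capacity two and any $\alpha\le k$, we can find in polynomial time a $(k,\alpha)$-schedule whose total coverage is at least $\frac{k-1}{k+1}$ times the optimum. If $q^*$ is the optimum of min-coverage(time), every slot of this schedule covers at least $\frac{k-1}{k+1}q^*-2$ regions.*

*Proof.* Let $z$ be a vertex of $P_k$ that maximizes $W=\sum_v\deg_v(z)$. By Lemma 3, $W$ is at least the optimal total coverage. Let $M$ be the contribution of the copies in $F$ to $W$. By Lemma 4(a), $M\le2|F|\le3W/k$.

Give each copy outside $F$ the aim on which it has value 1. Let $n_v$ be the number of these aims that contain $v$. For $x\in F$, put $y_{x,v}=\frac12\sum_{e\ni v}z_{x,e}$. Then

$$\sum_v y_{x,v}\le1,\qquad \sum_{x\in F} y_{x,v}\le k-n_v,\qquad \sum_{x,v}y_{x,v}=\frac M2.$$

By the integrality of flows, we can give at least $M/2$ copies in $F$ an aim of size one, using each region $v$ at most $k-n_v$ times. The other copies in $F$ get the empty aim.

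This aiming has size at least $W-M/2$. Its graph comes from copies outside $F$, so it has at most $(W-M)/2$ edges and satisfies the degree and odd set constraints. Theorem A colors it with $k+1$ colors. Lemmas 2 and 1 give total coverage at least

$$W-\frac M2-\frac{W-M}{2(k+1)}\;=\;W-\frac{W+kM}{2(k+1)}\;\ge\;\frac{k-1}{k+1}\,W.$$

Finally, $W\ge kq^*$, and by Lemma 1 no slot is more than 2 below the average. □

### 4.2 Coverage of every region

The loss in Theorem 2 may fall on a few regions. We now spread it so that no region loses more than three slots.

**Theorem 3.** *For capacity two and any $\alpha\le k$, let $t^*$ be the optimum of min-coverage(region). We can find in polynomial time a $(k,\alpha)$-schedule that covers every region in at least $t^*-3$ slots.*

The proof rests on the following rounding lemma.

**Lemma 5.** *Given a point of $P_k$ whose degrees $d_v$ are all integers, we can find in polynomial time a copy schedule with $k$ slots in which $\mathrm{cov}(v)\ge d_v-3$ for every $v$.*

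*Proof.* We maintain a point $z\in P_k$ with integer degrees, starting with the given one, and repeat two steps.

1. Replace $z$ by a vertex of the polytope of points of $P_k$ that have the same degrees as $z$ and vanish wherever $z$ does. If this vertex is integral, stop.
2. For $v\in X$, let $\mu(v)$ be the sum of the fractional variables whose aim contains $v$. Choose $v\in X$ with $\mu(v)\le3$ and *release* it: for each fractional variable $z_{x,e}$ with $v\in e$, add its value to $z_{x,e\setminus\{v\}}$ and set $z_{x,e}=0$.

We first show that the region required in Step 2 exists. Each $\mu(v)$ is an integer, because $\deg_v(z)$ is. By Lemma 4(b),

$$\sum_{v\in X}\mu(v)\le2|F|\le4|X|-2.$$

So some $v\in X$ has $\mu(v)\le3$.

Releasing $v$ lowers $\deg_v$ by $\mu(v)$, changes no other degree, and increases no $\mathrm{in}_A$. So $z$ remains a point of $P_k$ with integer degrees.

After the release, no fractional variable has $v$ in its aim, and this remains true. Indeed, a copy with a variable of value 1 is never changed again, Step 1 does not enlarge the support, and Step 2 only shrinks aims. Thus each region is released at most once, and the process ends after at most $|R|$ releases.

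The final point is an aiming in which each $v$ lies in at least $d_v-3$ aims. For each region that lies in exactly $k$ aims, remove it from one of them. It then lies in $k-1\ge d_v-1$ aims, and no other region is affected. The graph now has maximum degree at most $k-1$ and still satisfies the odd set constraints. Theorem A colors it with $k$ colors, and Lemma 2 completes the proof. □

*Proof of Theorem 3.* Find the largest integer $t\le k$ for which $P_k$ has a point with all degrees equal to $t$. By shrinking aims in an optimal schedule we can make every $\mathrm{cov}(v)$ equal to $t^*$, so $t\ge t^*$ by Lemma 3. Apply Lemma 5 and then Lemma 1. □

### 4.3 Lifetime

**Theorem 4.** *Suppose that every sensor has capacity two and that $R$ can be covered in one slot. For every $\alpha\ge1$ we can find, in time polynomial in $\alpha$ and the size of $H$, a full schedule that activates each sensor at most $\alpha$ times and has at least $\lfloor\alpha L^*\rfloor-6$ slots.*

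No such schedule has more than $\lfloor\alpha L^*\rfloor$ slots, so ours is within six slots of the longest. Its lifetime is greater than $L^*-7/\alpha$.

*Proof.* Find the largest integer $k$ for which $P_k$ has a point with all degrees equal to $k$. Clearly $k\le\alpha|S|$. Lemma 3, applied to a full schedule of lifetime $L^*$, gives $k\ge\lfloor\alpha L^*\rfloor$.

If $k-6<\alpha$, we repeat a single covering slot $\alpha$ times. So assume that $k-6\ge\alpha$. Lemma 5 gives a copy schedule with $k$ slots in which each region is uncovered at most three times. We discard six slots and use their copies to fill the gaps in the others.

The aims of size two in the discarded slots form a multigraph. Using Euler tours, orient it so that a region of degree $p$ is the head of at least $\lfloor p/2\rfloor$ edges. Give each of these copies to the head of its edge. Give each discarded copy with an aim of size one to the region in that aim.

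Suppose that $v$ is uncovered in $i$ of the discarded slots, where $0\le i\le3$. It is uncovered in at most $3-i$ of the remaining slots. It lies in $6-i$ discarded aims, so it receives at least $\lfloor(6-i)/2\rfloor\ge3-i$ copies. Put one of them, with aim $\{v\}$, in each remaining slot where $v$ is uncovered. Unused copies get the empty aim and go to any remaining slot.

We now have a copy schedule with $k-6\ge\alpha$ slots that covers every region in every slot. Lemma 1 converts it into a full $(k-6,\alpha)$-schedule. □

When $\alpha=1$ there are no couples in Lemma 1, so aims are only ever kept or shrunk. In that case Theorems 1–4 also hold, with the same proofs, if some sensors have capacity one.

## 5 Hardness of approximation

In this section $\alpha=1$. We start from a standard consequence of the PCP theorem; see [13], and [3] for the bounded degree form. For 3-uniform hypergraphs of degree at most some absolute constant, it is NP-hard to distinguish those that are 2-colorable from those in which every 2-coloring leaves a constant fraction of the hyperedges monochromatic.

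Write each hyperedge as two clauses, one with three positive literals and one with three negative literals. We obtain constants $D$ and $\gamma>0$, and a formula $\Phi$ with $m$ clauses in which every variable occurs in between 2 and $D$ clauses. It is NP-hard to distinguish the following cases.

- **Yes:** some assignment and its complement both satisfy $\Phi$.
- **No:** every assignment violates at least $\gamma m$ clauses.

We put $\delta=\gamma/(13D)$.

### 5.1 Capacity two

**Theorem 5.** *Fix $k\ge2$. For capacity two, it is NP-hard to distinguish instances that have a full $(k,1)$-schedule from instances in which every $(k,1)$-schedule has total coverage at most $(1-\frac\delta k)k|R|$. This holds even if each sensor is adjacent to at most three regions.*

*Proof.* For a variable with $t$ occurrences we build a *ring*. It has regions $a_i,b_i$ and sensors $\sigma_i$, indexed modulo $2t$, with $N(\sigma_i)=\{a_i,b_i,b_{i+1}\}$. In the *true state* every $\sigma_i$ has aim $\{a_i,b_i\}$. In the *false state* every $\sigma_i$ has aim $\{a_i,b_{i+1}\}$.

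Number the occurrences $\ell=0,\dots,t-1$. Occurrence $\ell$ owns the sensor $\sigma_{2\ell}$ and has the *entry* $a_{2\ell}$. Its *exit* is $b_{2\ell+1}$ if the literal is positive and $b_{2\ell}$ if it is negative. In either state, the exit is served by the occurrence's own sensor if the literal is false, and by a ring sensor of odd index if the literal is true.

A *link* between two regions consists of $k-1$ sensors adjacent to just these two. For each clause, order its three occurrences and add the following.

- A region $p$, and a sensor $\tau$ adjacent to $p$ and to the first entry.
- Links from the first exit to the second entry, from the second exit to the third entry, and from the third exit to $p$.
- A set of $k-2$ sensors adjacent only to the first entry.

Finally, each ring region that is neither an entry nor an exit gets $k-1$ sensors adjacent only to it. There are $13m$ regions. Each $a_i$ and each $p$ is adjacent to exactly $k$ sensors. Each $b_i$ is adjacent to exactly $k-1$ sensors outside its ring.

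*Yes case.* Put the rings in the states given by a satisfying assignment. Consider a clause whose occurrences own the sensors $s_1,s_2,s_3$, and write $s_4=\tau$. Suppose its $j$-th literal is true. Put $s_1,\dots,s_j$ in slot 1 and $s_{j+1},\dots,s_4$ in slot 2.

Whenever the $i$-th literal is true, put the odd ring sensor that serves its exit in the slot of $s_{i+1}$. An odd ring sensor serves at most one exit, so these choices do not conflict. The remaining odd ring sensors go to slot 1.

For each link, the two sensors outside the link that serve its ends are now in the same slot, and the link fills the other $k-1$ slots. The first entry is served by $s_1$ in slot 1 and by $\tau$ in slot 2. The sensors adjacent to a single region fill all remaining gaps. So the schedule is full.

*No case.* Take any schedule, and call a region *complete* if it is covered in all $k$ slots. Suppose that all regions of a ring are complete. Then each $a_i$ is served by $\sigma_i$, so $\sigma_i$ serves at most one of $b_i,b_{i+1}$. Each $b_i$ needs a ring sensor. Hence the ring sensors are perfectly matched to the regions $b_i$, and the ring is in one of its two states. Give its variable the corresponding value, and give the other variables arbitrary values.

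Consider a clause for which $p$ and all regions of the three rings are complete. Each end of each of its links is served by exactly $k$ sensors, namely the link and one other, and these lie in distinct slots. So the other sensors at the two ends lie in the same slot, the one that the link does not use.

If all three literals were false, the three links would put $s_1,s_2,s_3,\tau$ in one slot. But $s_1$ and $\tau$ are two of the $k$ sensors adjacent to the first entry, which is complete. Hence the clause is satisfied.

Thus every violated clause can be charged to an incomplete region, and each region is charged at most $D$ times. There are at least $\gamma m/D=\delta|R|$ incomplete regions, so the total coverage is at most $k|R|-\delta|R|$. □

### 5.2 Capacity three

**Theorem 6.** *Fix an even $k\ge2$. For capacity three, it is NP-hard to distinguish instances that have a full $(k,1)$-schedule from instances in which $L^*\le(1-\delta)k$ and every $(k,1)$-schedule has total coverage at most $(1-\delta)k|R|$.*

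*Proof.* For a variable with $t$ occurrences, take a cycle on $2t$ regions with edges $e_0,\dots,e_{2t-1}$ in order. Create one region for each clause. Add the clause region of occurrence $\ell$ to the set $e_{2\ell}$ if the literal is positive, and to $e_{2\ell+1}$ if it is negative. For each resulting set, create $k/2$ sensors adjacent to exactly its regions. There are $7m$ regions and $3mk$ sensors.

*Yes case.* A satisfying assignment gives a cover of $R$, consisting of the even edges of the true variables and the odd edges of the false ones. Its complement gives a cover by the remaining edges. Use each cover in $k/2$ slots.

*No case.* Consider a slot with $n$ active sensors and $u$ uncovered regions. Suppose a cycle of length $2t$ has $n'$ active sensors and $u'$ uncovered regions. Then $2n'+u'\ge2t$, so $n'+u'\ge t$. Equality requires $u'=0$ and $n'=t$, so that the active sensors form one of the two perfect matchings of the cycle. In that case call the variable *consistent* and give it the corresponding value. Give the other variables arbitrary values.

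A violated clause either has its region uncovered or contains an inconsistent variable. Since each variable occurs in at most $D$ clauses,

$$n+u\ \ge\ 3m+\gamma m/D.$$

Sum this over the slots of a $(k,1)$-schedule. The values of $n$ sum to at most $3mk$, so the values of $u$ sum to at least $k\gamma m/D\ge\delta k|R|$.

In a full $(k',\alpha')$-schedule every slot has $u=0$, so $k'(3m+\gamma m/D)\le3mk\alpha'$. Hence $L^*\le k/(1+\frac{\gamma}{3D})\le(1-\delta)k$. □

## 6 Conclusions

Exact scheduling becomes NP-hard between capacities one and two. A constant factor loss in long schedules first appears between capacities two and three. At capacity two, the flow bound with odd set constraints determines the length of the longest full schedule up to six slots, for every $\alpha$.

We do not know the best additive constants. Unless P = NP, they lie between 1 and 3 for min-coverage(region) and between 1 and 6 for lifetime. We also leave open networks that mix capacities one and two when $\alpha>1$, since the proof of Lemma 1 lets every sensor serve two regions at once.

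## References

[1] Z. Abrams, A. Goel, and S. Plotkin. Set k-cover algorithms for energy efficient monitoring in wireless sensor networks. In *IPSN*, pages 424–432, 2004.

[2] Y. Cao, G. Chen, G. Ding, G. Jing, and W. Zang. On Gupta's co-density conjecture. *SIAM J. Discrete Math.*, 2023. arXiv:1906.06458.

[3] M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *J. Comput. Syst. Sci.*, 71:360–383, 2005.

[4] G. Chen, Y. Hao, X. Yu, and W. Zang. A short proof of the Goldberg–Seymour conjecture. arXiv:2407.09403, 2024.

[5] G. Chen, G. Jing, and W. Zang. Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs. *J. Comb. Optim.*, 2025. arXiv:1901.10316.

[6] G. Chen and S. Shan. A note on Gupta's co-density conjecture. arXiv:2304.06651, 2023.

[7] A. Deshpande, S. Khuller, A. Malekian, and M. Toossi. Energy efficient monitoring in sensor networks. *Algorithmica*, 59:94–114, 2011.

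[8] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards B*, 69:125–130, 1965.

[9] U. Feige, M. Halldórsson, G. Kortsarz, and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32:172–195, 2002.

[10] U. Feige, E. Ofek, and U. Wieder. Approximating maximum edge coloring in multigraphs. In *APPROX*, 2002.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] R. P. Gupta. On the chromatic index and the cover index of a multigraph. In *Theory and Applications of Graphs*, Lecture Notes in Math. 642. Springer, 1978.

[13] V. Guruswami. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*, 38:451–469, 2004.

[14] D. E. Hershkowitz, N. Klein, and R. Zenklusen. Ghost value augmentation for k-edge-connectivity. In *STOC*, 2024. arXiv:2311.09941.

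[15] I. Holyer. The NP-completeness of edge-coloring. *SIAM J. Comput.*, 10:718–720, 1981.

[16] L. C. Lau, R. Ravi, and M. Singh. *Iterative Methods in Combinatorial Optimization*. Cambridge University Press, 2011.

[17] D. Leven and Z. Galil. NP completeness of finding the chromatic index of regular graphs. *J. Algorithms*, 4:35–44, 1983.

[18] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and b-matchings. *Math. Oper. Res.*, 7:67–80, 1982.

[19] C. E. Shannon. A theorem on coloring the lines of a network. *J. Math. Phys.*, 28:148–151, 1949.

[20] D. de Werra. Equitable colorations of graphs. *Rev. Française Informat. Recherche Opérationnelle*, 5:3–8, 1971.

(Shannon's theorem, quoted in Section 2, is reference [19]; reference [18] is the separation algorithm used in Section 4.)

## A Appendix: Uncrossing Background

The argument below is the standard one for the matching polytope [16]. We include it because our variables are indexed by copies and include aims of size one. Two sets *cross* if they intersect and neither contains the other. A family is *laminar* if no two of its members cross.

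**Lemma 6.** *Let $z\in P_k$, and let $\mathcal L$ be a maximal laminar family of tight odd sets. Restrict all functions to the variables in the support of $z$. Then, for every tight odd set $A$, the function $\mathrm{in}_A$ lies in the span of the functions $\mathrm{in}_B$ for $B\in\mathcal L$ and $\deg_v$ for tight $v$.*

*Proof.* Suppose not, and choose a counterexample $A$ that crosses the fewest members of $\mathcal L$. By maximality, $A$ crosses some $B\in\mathcal L$.

If $|A\cap B|$ is odd, so is $|A\cup B|$, and we use

$$\mathrm{in}_A+\mathrm{in}_B\le\mathrm{in}_{A\cap B}+\mathrm{in}_{A\cup B}.$$

If $|A\cap B|$ is even, then $|A\setminus B|$ and $|B\setminus A|$ are odd, and we use

$$\mathrm{in}_A+\mathrm{in}_B\le\mathrm{in}_{A\setminus B}+\mathrm{in}_{B\setminus A}+\sum_{v\in A\cap B}\deg_v.$$

Both inequalities hold coefficient by coefficient. At $z$, the left side equals $k(|A|+|B|-2)/2$, and the constraints of $P_k$ bound the right side by the same number. So the two sides have equal coefficients on the support of $z$. Moreover, every region on the right is tight, and every set on the right is either tight or a singleton, whose function is zero.

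A member of $\mathcal L$ that does not cross $A$ either contains $A\cup B$, is disjoint from it, or lies inside one of $A\cap B$, $A\setminus B$, $B\setminus A$. So it crosses none of the sets on the right. Neither does $B$. Each set on the right therefore crosses fewer members of $\mathcal L$ than $A$ does, and its function lies in the span. Then so does $\mathrm{in}_A$, a contradiction. □
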